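# ProxWLR: Exact Weighted Low Rank Approximation with Low Rank Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted low rank approximation fits a rank-$k$ matrix to data whose entries have unequal importance. The SVD solves it when the weight matrix has rank one, but the general problem is NP-hard even for $k=1$. In 2011, Gillis and Glineur asked what happens in between: when the weight matrix has a fixed rank $r>1$, and when its entries are nearly equal. We answer both questions for every fixed $k$. Our algorithm computes the exact optimal value in polynomial time with exponent $O(k^2r)$, where earlier algorithms took time exponential in the inverse accuracy. Under the exponential time hypothesis, this exponent is optimal for *every* positive weight pattern of rank $r\ge4$. Nearly equal weights do not help: the problem is NP-hard with weights in $\{1,1+\delta\}$, for any rational $\delta>0$. The algorithm also solves weighted total least squares when the inverse weights have low rank.

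## 1 Introduction

Many learning problems call for a low rank matrix $X$ that minimizes $\sum_{ij}W_{ij}(A_{ij}-X_{ij})^2$. The weights may be inverse noise variances [SJ03], Fisher information in model compression [HHC+22], or the probabilities with which entries are observed. Such weights are often modeled as low rank [MC19, WY24].

Available methods include expectation-maximization [SJ03], alternating minimization under incoherence [LLR16], greedy pursuit with additive error and a larger output rank [BRW21], and a reweighted SVD whose output need not have low rank [WY24]. The results closest to ours are those of Razenshteyn, Song and Woodruff [RSW16]. When the entrywise square root of an $n\times n$ weight matrix has rank $\rho$, they find a rank-$k$ solution within a factor $1+\epsilon$ of optimal in time $n^{O(k^2\rho/\epsilon)}$. They also prove a conditional $2^{\Omega(\rho)}$ lower bound. Ban, Woodruff and Zhang [BWZ19] improve the running time under regularization, but it remains exponential in $1/\epsilon$. We compare with these bounds in Section 5.2.

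Much less is known about exact optimization. Gillis and Glineur [GG11] prove NP-hardness for $k=1$, using weights of high rank that either vanish or have a large ratio. They close by asking for the complexity when $\operatorname{rank}W$ is fixed and greater than one, for instance two. They also ask for the smallest ratio between weights that makes the problem NP-hard.

In this paper, we show that the rank of the weights governs the complexity and their ratio does not. Theorem 3 gives an exact polynomial time algorithm for fixed $k$ and $r$. Theorem 4 treats inverse weights of low rank. Theorem 5 gives NP-hardness for every ratio above one, and a matching exponent for each positive weight pattern of rank at least four.

Our algorithm builds on an idea of Barvinok [Bar93] and Grigoriev and Pasechnik [GP05]: the critical points of a function of a few quadratic forms solve a linear system with few parameters. Equation (1) below puts our objective in that form. The sampling theorem of [GP05] then already decides, deterministically, whether a given cost is attained. We have not found this consequence in the literature. We give a direct randomized argument that also computes an unattained infimum and covers the rational objective of Theorem 4.

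Sections 2 and 3 fix the notation and the problem. Section 4 presents the algorithm, and Section 5 analyzes its complexity. The longer proofs are in the appendices.

## 2 Notations

**Basics.** We write $[n]=\{1,\dots,n\}$. For a vector $p$, the diagonal matrix with diagonal $p$ is $D(p)$.

**Matrices.** The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\langle\cdot,\cdot\rangle$ is its inner product. The symbols $\odot$ and $\otimes$ stand for the entrywise and Kronecker products, and $[X,Y]=XY-YX$. All projectors are orthogonal.

**Patterns.** A *pattern* is a matrix $P$ with positive rational entries. A matrix $W$ is a *blow-up* of $P$ if $W_{ij}=P_{a(i)b(j)}$ for some maps $a$ and $b$. We call $a(i)$ and $b(j)$ the *types* of row $i$ and column $j$. A blow-up of $P$ has rank at most $\operatorname{rank}P$.

**Computation.** Inputs are rational, $\ell$ is their total bit length, and time counts bit operations. An algebraic number is given by an integer polynomial and an isolating interval. ETH is the exponential time hypothesis for bounded-error randomized algorithms. By [IPZ01], it implies that for some $s>0$, 3-colorability of $n_0$-vertex graphs cannot be decided in time $O(2^{sn_0})$.

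## 3 Problem setting

We are given data $A\in\mathbb Q^{m\times n}$, weights $W\in\mathbb Q_{\ge0}^{m\times n}$ and a target rank $k\le\min\{m,n\}$. Put $d=m+n$ and
$$\operatorname{cost}(X)=\sum_{i,j}W_{ij}(A_{ij}-X_{ij})^2,\qquad \mathrm{OPT}=\inf_{\operatorname{rank}X\le k}\operatorname{cost}(X).$$
We make no assumption on $A$.

When some weights vanish, the infimum need not be attained. We therefore say that an algorithm *solves* the problem if, given a rational $\eta\in(0,1)$, it returns:

- the exact value $\mathrm{OPT}$, as an algebraic number;
- a rational $X$ of rank at most $k$ with $\operatorname{cost}(X)\le\mathrm{OPT}+\eta$.

The *decision problem* asks whether $\mathrm{OPT}\le t$ for a given rational $t$.

## 4 Methodology

Let $W$ have rank $r\ge1$. Gaussian elimination gives $W=\sum_{t=1}^r p_tq_t^\top$ with rational vectors $p_t,q_t$, which may have negative entries. Write $X=UV^\top$, and regard $z=(U,V)$ as a vector in $\mathbb R^N$ with $N=dk$. Set
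$$M=W\odot A,\qquad G_t=U^\top D(p_t)U,\qquad H_t=V^\top D(q_t)V.$$
Expanding the square gives
$$\Psi(z):=\operatorname{cost}(UV^\top)=\operatorname{cost}(0)-2\operatorname{tr}(U^\top MV)+\sum_{t=1}^r\operatorname{tr}(G_tH_t).\tag{1}$$

For any tuple $\theta=(G_t,H_t)_{t\in[r]}$ of symmetric $k\times k$ matrices, define the linear map
$$S_\theta(U',V')=\Big(\sum_tD(p_t)U'H_t-MV',\ \ \sum_tD(q_t)V'G_t-M^\top U'\Big).\tag{2}$$
Differentiating (1) gives $\nabla\Psi(z)=2S_{\theta(z)}z$, where $\theta(z)$ is the tuple of Gram matrices above. The entries of $S_{\theta(z)}$ are polynomials in $z$ of degree at most $e=2$.

A critical point lies in the kernel of some $S_\theta$, so $\theta$ does not determine it. ProxWLR (Algorithm 1) instead looks for a *proximal point*, a minimizer of $\Psi(z)+\mu\|z-b\|^2$, with a random center $b$. Such a point satisfies $(S_\theta+\mu I)z=\mu b$. We will show that this system is nonsingular with high probability. It is then enough to search over the $rk(k+1)+1$ numbers $(\theta,\mu)$.

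> **Algorithm 1** ProxWLR
>
> **Input:** objective $\Psi$ in $N$ variables, linear maps $S_\theta$, degree bound $e$, accuracy $\eta$
>
> **Output:** a value $\hat t$ and a point $\hat z$
>
> 1. Draw $b$ uniformly from $[T]^N$, where $T=10N^2(e+1)^N$.
> 2. Form the rational map $z(\theta,\mu)=\mu(S_\theta+\mu I)^{-1}b$.
> 3. Compute $\hat t=\inf\Psi(z(\theta,\mu))$ over all $(\theta,\mu)$ where it is defined.
> 4. Find a rational $(\theta,\mu)$ with value at most $\hat t+\eta$.
> 5. **Return** $\hat t$ and $\hat z=z(\theta,\mu)$.

## 5 Complexity analysis

We first show that the search in Algorithm 1 loses nothing, and then bound its running time. The lower bounds come last.

### 5.1 Proximal points of a random center

**Lemma 1.** *Let $\pi$ be a nonzero polynomial on $\mathbb R^N$ and let $\mathcal O=\{\pi\ne0\}$. Let $\Psi:\mathcal O\to[0,\infty)$ be differentiable, and assume:*

- **A1.** *The sublevel sets of $\Psi$ are closed in $\mathbb R^N$.*
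- **A2.** *$\nabla\Psi(z)=2S(z)z$, where $\pi$ and the entries of $\pi S$ are polynomials of degree at most $e$.*

*Draw $b$ as in Algorithm 1. With probability at least $0.9$, for every $\eta>0$ there are $z\in\mathcal O$ and $\mu>0$ such that $S(z)+\mu I$ is invertible and*
$$z=\mu(S(z)+\mu I)^{-1}b,\qquad \Psi(z)\le\inf\Psi+\eta .$$

*Proof.* The events for different $\eta$ are nested, so it suffices to treat one $\eta$. Choose $z_0$ with $\Psi(z_0)\le\inf\Psi+\eta/2$. Choose $\mu>0$ so that $S(z_0)+\mu I$ is invertible and $\mu\|z_0-b\|^2\le\eta/2$ for all $b\in[T]^N$. Neither choice depends on $b$.

By A1, the function $\Psi(z)+\mu\|z-b\|^2$ has a minimizer $z$ in the open set $\mathcal O$. Comparison with $z_0$ gives $\Psi(z)\le\inf\Psi+\eta$. Stationarity gives $(S(z)+\mu I)z=\mu b$. It remains to bound the probability that this matrix is singular.

Define
$$\Delta(z)=\det\big(\pi(z)(S(z)+\mu I)\big),\qquad g(z)=\mu^{-1}\pi(z)(S(z)+\mu I)z .$$
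The polynomial $\Delta$ is nonzero at $z_0$ and has degree $\kappa\le Ne$. The polynomial map $g$ has degree at most $e+1$. In the singular case, $b=g(z)/\pi(z)$ for some $z\in\mathcal O$ with $\Delta(z)=0$.

A standard dimension count places all such $b$ on one hypersurface. Let $D_0=N^2(e+1)^N$ and $D_1=(e+1)D_0$. The linear map $\chi\mapsto\pi^{D_0}\chi(g/\pi)$ sends polynomials of degree at most $D_0$ to polynomials of degree at most $D_1$. Modulo multiples of $\Delta$, the target space has dimension
$$\begin{aligned}\binom{D_1+N}{N}-\binom{D_1-\kappa+N}{N}&\le\kappa\binom{D_1+N-1}{N-1}\le\kappa(e+1)^{N-1}\binom{D_0+N-1}{N-1}\\&=\frac{\kappa N(e+1)^{N-1}}{D_0+N}\binom{D_0+N}{N}<\binom{D_0+N}{N}.\end{aligned}$$
Hence $\Delta$ divides $\pi^{D_0}\chi(g/\pi)$ for some nonzero $\chi$ of degree at most $D_0$. The singular case forces $\chi(b)=0$. By the Schwartz–Zippel lemma, this has probability at most $D_0/T=0.1$. ∎

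Lines 3 and 4 use the following published result.

**Lemma 2** ([BPR96]). *Let $f,g$ be integer polynomials in $\nu$ variables, of degree at most $D\ge2$, with coefficients of at most $\tau$ bits. Suppose that $\{g>0\}$ is nonempty and that $f\ge0$ on it. In time $D^{O(\nu)}\operatorname{poly}(\tau,\log(1/\eta))$ one can compute the algebraic number $\inf_{g>0}f/g$, and a rational point with $g>0$ whose value is within $\eta$ of it.*

The first part is quantifier elimination applied to $\exists x\,(g>0\wedge f<tg)$. The second is the procedure that finds a rational point in a set defined by strict inequalities; see also [SZ10].

### 5.2 Upper bounds

**Theorem 3.** *If $W$ has rank $r$, then ProxWLR solves weighted rank-$k$ approximation with probability at least $0.9$, in time*
$$d^{\,O(k^2r)}\cdot\operatorname{poly}(\ell,\log(1/\eta)).$$

*Proof.* The objective (1) satisfies A1 and A2 with $\pi=1$ and $e=2$. Every $z(\theta,\mu)$ is a pair of factors with $k$ columns, so $\hat t\ge\mathrm{OPT}$ always holds. On the event of Lemma 1, taking $\theta=\theta(z)$ shows that $\hat t\le\mathrm{OPT}$.

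The entries of $S_\theta+\mu I$ are affine in $\nu=rk(k+1)+1$ variables. Its determinant is monic in $\mu$, so it is a nonzero polynomial. By Cramer's rule, $\Psi(z(\theta,\mu))=f/g$, where $g=\det(S_\theta+\mu I)^4$ and both polynomials have degree at most $4N\le4d^2$. We obtain their coefficients by interpolation on a grid of $(4N+1)^\nu$ points. The entries of $b$ have $O(N)$ bits, so this takes time $d^{O(\nu)}\operatorname{poly}(\ell)$. Clear denominators and apply Lemma 2. ∎

The error is one-sided, so repeating the algorithm and keeping the best result reduces it exponentially.

If the entrywise square root of $W$ has rank $\rho$, then $r\le\rho(\rho+1)/2$. In the setting of [RSW16], Theorem 3 therefore replaces the exponent $O(k^2\rho/\epsilon)$ with $O(k^2\rho^2)$ and makes the answer exact. Their exponent remains smaller for coarse accuracy $\epsilon\gg1/\rho$.

A second tractable case arises when $k=n-c$ for a small $c$. This is element-wise weighted total least squares [MRP+06]: we fit $c$ linear relations to data whose entries have noise variances $1/W_{ij}$. Here it is the *inverse* weights that should have low rank, and $W$ itself may have full rank.

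**Theorem 4.** *Suppose that $W>0$ and that the matrix $(1/W_{ij})$ has rank $r$. Weighted approximation of rank $n-c$ can be solved with probability at least $0.9$ in time $d^{\,O(c^2r)}\operatorname{poly}(\ell,\log(1/\eta))$.*

The proof is in Appendix A.

### 5.3 Lower bounds

**Theorem 5.**

1. *For every fixed $k\ge1$ and rational $\delta>0$, the decision problem is NP-hard when all weights lie in $\{1,1+\delta\}$.*
2. *Assume ETH. There are absolute constants $c_0,C_0>0$ such that the following holds for every pattern $P$ of rank $r\ge4$ and every $k$ with $k^2r\ge C_0$. No algorithm solves the decision problem on blow-ups of $P$ in time $O(\ell^{\,c_0k^2r})$.*

Theorems 3 and 5 immediately give a dichotomy.

**Corollary 6.** *Assume ETH, and fix $k\ge1$ and any family of patterns. The decision problem on their blow-ups is solvable in randomized polynomial time if and only if the ranks of the patterns are bounded.*

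We outline the proof of Theorem 5 here. Appendix B has the complete argument.

*Proof (sketch).* We choose data whose unweighted optima, after rescaling rows and columns, correspond to all rank-$k$ projectors $\Pi$. Almost all of the data sits in one row type and one column type. The remaining types then act as a small perturbation, however uneven $P$ is. The perturbation can be made to equal any sum of $r-1$ terms $\operatorname{tr}(\Pi S\Pi T)$, plus a linear term.

Two of these terms force $\Pi=I_k\otimes zz^\top$. Each of the others imposes $k(k+1)/2$ arbitrary quadratic equations on $z$. Finally, $3h+1$ quadratic equations suffice to express that a graph has a clique of size $h$. ∎

## 6 Conclusion

For fixed target rank, weighted low rank approximation is solvable in polynomial time when the weights have bounded rank. Under ETH, no other family of positive patterns is tractable, and the best exponent is $\Theta(k^2r)$ for $r\ge4$.

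Three points remain open. Our lower bound does not determine the dependence on $k$ for $r\in\{2,3\}$. The dichotomy does not cover patterns with zeros, although Theorem 3 does. Finally, the algorithm relies on quantifier elimination, and a practical search over $(\theta,\mu)$ has yet to be designed.

## References

[Bar93] A. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete & Computational Geometry*, 10, 1993.

[BPR96] S. Basu, R. Pollack, and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *Journal of the ACM*, 43(6), 1996.

[BRW21] A. Bhaskara, A. K. Ruwanpathirana, and M. Wijewardena. Additive error guarantees for weighted low rank approximation. *ICML*, 2021.

[BWZ19] F. Ban, D. Woodruff, and Q. Zhang. Regularized weighted low rank approximation. *NeurIPS*, 2019.

[CHKX06] J. Chen, X. Huang, I. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8), 2006.

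[GG11] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 32(4), 2011.

[GP05] D. Grigoriev and D. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Computational Complexity*, 14, 2005.

[HHC+22] Y.-C. Hsu, T. Hua, S. Chang, Q. Lou, Y. Shen, and H. Jin. Language model compression with weighted low-rank factorization. *ICLR*, 2022.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[LLR16] Y. Li, Y. Liang, and A. Risteski. Recovery guarantee of weighted low-rank approximation via alternating minimization. *ICML*, 2016.

[MC19] W. Ma and G. H. Chen. Missing not at random in matrix completion: the effectiveness of estimating missingness probabilities under a low nuclear norm assumption. *NeurIPS*, 2019.

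[MRP+06] I. Markovsky, M. L. Rastello, A. Premoli, A. Kukush, and S. Van Huffel. The element-wise weighted total least-squares problem. *Computational Statistics & Data Analysis*, 50(1), 2006.

[RSW16] I. Razenshteyn, Z. Song, and D. Woodruff. Weighted low rank approximations with provable guarantees. *STOC*, 2016.

[SJ03] N. Srebro and T. Jaakkola. Weighted low-rank approximations. *ICML*, 2003.

[SZ10] M. Safey El Din and L. Zhi. Computing rational points in convex semialgebraic sets and sum of squares decompositions. *SIAM Journal on Optimization*, 20(6), 2010.

[WY24] D. Woodruff and T. Yasuda. Reweighted solutions for weighted low rank approximation. *ICML*, 2024.

## A Proof for Theorem 4

Write $(1/W_{ij})=\sum_{t=1}^rp_tq_t^\top$. Let $a_i\in\mathbb R^n$ be row $i$ of $A$, and let $D_i=\sum_tp_{ti}D(q_t)$, a positive diagonal matrix.

A matrix $X$ has rank at most $n-c$ exactly when $XY=0$ for some $Y\in\mathbb R^{n\times c}$ of full column rank. For such a $Y$, put
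$$H_t=Y^\top D(q_t)Y,\qquad \Gamma_i=Y^\top D_iY=\sum_tp_{ti}H_t,\qquad y_i=\Gamma_i^{-1}Y^\top a_i .$$
By weighted projection, the best $X$ with $XY=0$ has rows $a_i-D_iYy_i$. Its cost is
$$\varphi(Y)=\sum_ia_i^\top Y\Gamma_i^{-1}Y^\top a_i .$$
Define
$$\Psi(Y)=\varphi(Y)+\operatorname{tr}\big(Y^\top Y+(Y^\top Y)^{-1}-2I\big).$$
The added term is nonnegative, and it vanishes when $Y$ has orthonormal columns. Since $\varphi$ depends only on the column space of $Y$, we have $\inf\Psi=\mathrm{OPT}$. The added term tends to infinity as $Y$ loses rank, so A1 holds.

Put $G_t=\sum_ip_{ti}y_iy_i^\top$ and $\Lambda=I-(Y^\top Y)^{-2}$. The $i$th term of $\varphi$ has gradient $2(a_iy_i^\top-D_iYy_iy_i^\top)$, and the added term has gradient $2Y\Lambda$. Hence $\nabla\Psi(Y)=2S_\theta Y$, where $\theta=((G_t,H_t)_t,\Lambda)$ and
$$S_\theta Z=\sum_ia_ia_i^\top Z\Big(\sum_tp_{ti}H_t\Big)^{-1}-\sum_tD(q_t)ZG_t+Z\Lambda .$$
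So A2 holds with $\pi=\det(Y^\top Y)^2\prod_i(\det\Gamma_i)^2$ and $e=4c(m+1)$.

Run Algorithm 1 with $\theta$ ranging over tuples of symmetric matrices. There are $O(c^2r)$ variables. By Cramer's rule, $\Psi(z(\theta,\mu))$ is a rational function of degree $\operatorname{poly}(d)$. It is defined where three kinds of quantities are nonzero: the determinants of the matrices $\sum_tp_{ti}H_t$, the determinant of $S_\theta+\mu I$, and $\pi(z(\theta,\mu))$. Multiplying through by even powers of their numerators writes it as $f/g$, with $g>0$ exactly on this set and with degrees still $\operatorname{poly}(d)$. If $g$ is identically zero, the algorithm reports failure. This does not happen on the event of Lemma 1.

Lemmas 1 and 2 now apply as in Theorem 3. The returned $Y$ is rational and has full column rank. It gives a rational $X$ with cost $\varphi(Y)\le\Psi(Y)\le\mathrm{OPT}+\eta$. ∎

## B Proof for Theorem 5

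### B.1 From cliques to quadratic equations

**Lemma 7.** *Given a graph on $[v]$ and $1\le h\le v$, one can construct in polynomial time $3h+1$ rational quadratic forms and a rational $\xi\in(0,1)$ with the following properties. If the graph has an $h$-clique, the forms vanish at a common unit vector. If all the forms are at most $\xi$ in absolute value at some unit vector, the graph has an $h$-clique.*

*Proof.* Let $\mathsf A$ be the adjacency matrix. The variables are a scalar $z_0$, and a scalar $w_a$ and a vector $z_a\in\mathbb R^v$ for each $a\in[h]$. For each $a$ take the three forms
$$\|z_a\|^2-z_0^2,\qquad\sum_yy\,z_{ay}^2-w_az_0,\qquad\sum_yy^2z_{ay}^2-w_a^2 .$$
The last form is $\sum_{a<b}z_a^\top\mathsf Az_b-\binom h2z_0^2$. A clique $\{y_1,\dots,y_h\}$ gives a common zero: take $z_0=1$, $w_a=y_a$, and let $z_a$ be the $y_a$th basis vector.

Let $\zeta=(10v)^{-9}$ and $\xi=\zeta/(4hv^2)$. Suppose all forms are at most $\xi$ in absolute value at a unit vector. The first and third forms give $1\le3hv^2(z_0^2+\xi)$, so $z_0^2\ge1/(4hv^2)$. Rescale so that $z_0=1$. All forms are now at most $\zeta$ in absolute value.

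Fix $a$ and let $\sigma_j=\sum_yy^jz_{ay}^2$. Then $|w_a|\le\sigma_1+\zeta\le2v$, and
$$\sum_{y<y'}(y-y')^2z_{ay}^2z_{ay'}^2=\sigma_0\sigma_2-\sigma_1^2\le(1+\zeta)(w_a^2+\zeta)-w_a^2+2|w_a|\zeta\le10v^2\zeta .$$
Let $y_a$ maximize $z_{ay}^2$, so that $z_{ay_a}^2\ge1/(2v)$. The other coordinates of $z_a$ therefore have total squared mass at most $\tau=20v^3\zeta$. The spectral norm of $\mathsf A$ is at most $v$, so
$$z_a^\top\mathsf Az_b\le\mathsf A_{y_ay_b}+\zeta+3v\sqrt\tau\le\mathsf A_{y_ay_b}+\frac1{2v^2}.$$
The last form now gives $\sum_{a<b}\mathsf A_{y_ay_b}>\binom h2-1$. Thus the vertices $y_a$ form a clique. ∎

### B.2 From quadratic equations to projectors

For rational symmetric matrices $S_c,T_c,K$ of a common size, define
$$J(\Pi)=\sum_{c=1}^{r-1}\operatorname{tr}(\Pi S_c\Pi T_c)+\operatorname{tr}(K\Pi).\tag{3}$$
Let $J^*$ be the minimum of $J$ over projectors of rank $k$.

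**Lemma 8.** *Let $r\ge4$. Given at most $(r-3)k(k+1)/2$ rational quadratic forms on $\mathbb R^N$ and a rational $\xi\in(0,1)$, one can construct in polynomial time a function (3) and a rational $\omega\in(0,1)$ with the following properties. If the forms vanish at a common unit vector, then $J^*=0$. If $J^*\le\omega^2$, then all the forms are at most $\xi$ in absolute value at some unit vector.*

*Proof.* Pad the list with zero forms. Index their symmetric matrices as $Q_{c,ab}=Q_{c,ba}$, for $c\in[r-3]$ and $a,b\in[k]$. On $\mathbb R^k\otimes\mathbb R^N$, let $S_c$ have blocks $Q_{c,ab}$, and put
$$E_1=D(1,\dots,k)\otimes I,\qquad E_2=\mathbf 1\mathbf 1^\top\otimes I.$$
Define
$$J(\Pi)=\tfrac12\|[E_1,\Pi]\|^2+\tfrac12\|[E_2,\Pi]\|^2+\sum_{c=1}^{r-3}\|\Pi S_c\Pi\|^2 .$$
This has the form (3), because $\frac12\|[E,\Pi]\|^2=\operatorname{tr}(E^2\Pi)-\operatorname{tr}(\Pi E\Pi E)$ for symmetric $E$.

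For a unit vector $z$, the projector $\Pi_z=I_k\otimes zz^\top$ commutes with $E_1$ and $E_2$. It also satisfies
$$\|\Pi_zS_c\Pi_z\|^2=\sum_{a,b}(z^\top Q_{c,ab}z)^2.$$
This proves the first property.

Let $\sigma\ge1$ be an integer bound on all $\|S_c\|$, and set $\omega=\xi/(29k\sigma)$. Suppose that $J(\Pi)\le\omega^2$. Split $\Pi=\Pi'+O$ into its diagonal and off-diagonal blocks.

Block $(a,b)$ of $[E_1,\Pi]$ is $(a-b)\Pi_{ab}$, so $\|O\|\le\sqrt2\,\omega$. The spectral norm of $E_2$ is $k$, so $\|[E_2,\Pi']\|\le\sqrt2(1+2k)\omega\le5k\omega$. Block $(a,b)$ of this commutator is $\Pi_{bb}-\Pi_{aa}$. Therefore
$$\|\Pi-I_k\otimes\Pi_{11}\|\le7k\omega .$$

Let $z$ be a top unit eigenvector of $\Pi_{11}$. The matrices $I_k\otimes\Pi_{11}$ and $\Pi_z$ have a common eigenbasis that sorts both spectra, and $\Pi_z$ has the same spectrum as $\Pi$. The Hoffman–Wielandt inequality thus gives $\|I_k\otimes\Pi_{11}-\Pi_z\|\le7k\omega$. Hence $\|\Pi-\Pi_z\|\le14k\omega$, and
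$$|z^\top Q_{c,ab}z|\le\|\Pi_zS_c\Pi_z\|\le\omega+28k\sigma\omega\le\xi.\qquad∎$$

### B.3 From projectors to an arbitrary pattern

**Lemma 9.** *Given a pattern $P$ of rank $r\ge2$, a function (3), the rank $k$ and a rational $\gamma\in(0,1)$, one can construct in polynomial time a blow-up $W$ of $P$, data $A$, and rationals $t$ and $\varepsilon>0$ such that*
$$t+\varepsilon^4(J^*-\gamma)\le\mathrm{OPT}\le t+\varepsilon^4J^* .$$

*Proof.* **Normalizing the pattern.** Pass to an invertible $r\times r$ submatrix of $P$, indexed by $0,\dots,r-1$. Put
$$\alpha_a=P_{a0},\qquad\beta_b=P_{0b}/P_{00},\qquad C_{ab}=\frac{P_{ab}}{\alpha_a\beta_b}-1 .$$
Then $C_{ab}=0$ if $a=0$ or $b=0$, and $p:=\min_{a,b}(1+C_{ab})$ lies in $(0,1]$. The matrix $(1+C_{ab})$ is invertible. Subtracting its row $0$ from the other rows shows that $C_+=(C_{ab})_{a,b\ge1}$ is invertible.

**The instance.** Let $T_b'=\sum_c(C_+^{-1})_{bc}T_c$. Choose an integer $\lambda$ so that $\bar G_a=S_a+\lambda I$ and $\bar H_b=T'_b+\lambda I$ are positive definite for all $a,b\ge1$. Set
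$$K'=K-\sum_{a,b\ge1}C_{ab}(\lambda S_a+\lambda T'_b+\lambda^2I).$$
Using $\Pi^2=\Pi$, we get
$$J(\Pi)=\sum_{a,b\ge1}C_{ab}\operatorname{tr}(\Pi\bar G_a\Pi\bar H_b)+\langle K',\Pi\rangle.\tag{4}$$

Let $B\ge2$ be an integer upper bound on $k$, $1/p$, $\max|C_{ab}|$, $\sum_a\operatorname{tr}\bar G_a$, $\sum_b\operatorname{tr}\bar H_b$ and $\|K'\|$. Set $\varepsilon=\gamma/(50B^5)$. Put $G_a=\varepsilon^2\bar G_a$ for $a\ge1$ and $G_0=I-\sum_{a\ge1}G_a$. Define $H_b$ in the same way. All these matrices are positive definite.

Compute rational matrices $\tilde L_a,\tilde R_b$ with $\alpha_a\tilde L_a^\top\tilde L_a=G_a$ and $\beta_b\tilde R_b^\top\tilde R_b=H_b$. To do so, take an $LDL^\top$ factorization and write each pivot $x/y=xy/y^2$ as a sum of rational squares, using the binary expansion of the integer $xy$. This takes polynomial time and produces polynomially many rows.

The instance has one row of type $a$ for each row of $\tilde L_a$, and one column of type $b$ for each row of $\tilde R_b$. Block $(a,b)$ has weight $P_{ab}$ and data
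$$A_{ab}=\frac{\alpha_a\beta_b}{P_{ab}}\,\tilde L_a\Big(I-\frac{\varepsilon^4}2K'\Big)\tilde R_b^\top .$$
Set $t=\operatorname{cost}(0)-k$.

**Rewriting the cost.** Stack the blocks $\sqrt{\alpha_a}\tilde L_a$ into $L$, and the blocks $\sqrt{\beta_b}\tilde R_b$ into $R$. Then $L^\top L=R^\top R=I$. The change of variables $Y_{ab}=\sqrt{\alpha_a\beta_b}\,X_{ab}$ preserves rank. With $Z=L^\top YR$,
$$F(Y):=\operatorname{cost}(X)-t=\big(\|Y\|^2-2\operatorname{tr}Z+k\big)+\sum_{a,b\ge1}C_{ab}\|Y_{ab}\|^2+\varepsilon^4\langle K',Z\rangle.\tag{5}$$
By (4), $F(L\Pi R^\top)=\varepsilon^4J(\Pi)$. This proves the upper bound on $\mathrm{OPT}$. Equation (4) also gives $J^*\le2B^3$.

**Locating a good solution.** Let $\operatorname{rank}Y\le k$. We may assume $F(Y)\le2B^3\varepsilon^4$, since otherwise $F(Y)\ge\varepsilon^4J^*$ already holds.

Choose a rank-$k$ projector $\Pi=QQ^\top$, with $Q^\top Q=I_k$, whose range contains the columns of $Z$. Then $\operatorname{tr}Z=\langle\Pi,Z\rangle$. The first term of (5) therefore equals
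$$\|Y-LZR^\top\|^2+\|Z-\Pi\|^2=\|Y-L\Pi R^\top\|^2 .$$
Put $U=LQ$, $V=RQ$, $E=Y-UV^\top$ and $u=\|E\|$. A subscript $+$ restricts a matrix to the types $\ge1$. By the choice of $B$,
$$\|U_+\|,\|V_+\|\le\sqrt B\varepsilon,\qquad\|Y_+\|\le u+B\varepsilon^2,\qquad\|Z-\Pi\|\le u.$$
Since $C_{ab}\ge-(1-p)$, equation (5) gives
$$2B^3\varepsilon^4\ge u^2-(1-p)(u+B\varepsilon^2)^2-\varepsilon^4(B^2+Bu)\ge\frac{u^2}B-3B\varepsilon^2u-B^3\varepsilon^4 .$$
Solving this quadratic inequality yields $u\le4B^2\varepsilon^2$. In particular, $u\le\sqrt B\varepsilon\le1/8$.

**Using the rank constraint.** The matrix $U^\top YV=I+U^\top EV$ has an inverse $\Theta$ with $\|\Theta-I\|\le2u$. Since $\operatorname{rank}Y\le k$, we have $Y=(YV)\Theta(U^\top Y)$. Thus
$$Y_+=\big(U_++(EV)_+\big)\,\Theta\,\big(V_++(E^\top U)_+\big)^\top .$$
Both outer factors have norm at most $2\sqrt B\varepsilon$. It follows that
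$$\|Y_+-U_+V_+^\top\|\le8B\varepsilon^2u+3\sqrt B\varepsilon u\le16B^3\varepsilon^3\le B\varepsilon^2 .$$

Now compare (5) at $Y$ with (5) at $UV^\top=L\Pi R^\top$.

- The first term is nonnegative at $Y$ and zero at $UV^\top$.
- The second terms differ by at most $B\cdot16B^3\varepsilon^3\cdot3B\varepsilon^2=48B^5\varepsilon^5$, by Cauchy–Schwarz.
- The third terms differ by at most $\varepsilon^4Bu\le2B^5\varepsilon^5$.

Therefore $F(Y)\ge\varepsilon^4J(\Pi)-50B^5\varepsilon^5\ge\varepsilon^4(J^*-\gamma)$. ∎

### B.4 Completing the proof

Suppose that $3h+1\le(r-3)k(k+1)/2$. Apply Lemmas 7, 8 and 9 in order, with $\gamma=\omega^2/2$. If the graph has an $h$-clique, then $J^*=0$ and $\mathrm{OPT}\le t$. Otherwise $J^*>\omega^2$ and $\mathrm{OPT}>t$. The reduction takes time polynomial in $v$, $k$ and the bit length of $P$.

**Part 1.** Take $P=\mathbf 1\mathbf 1^\top+\delta I$ of size $r=3h+4$. This pattern has full rank, so the construction is a polynomial time reduction from Clique.

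**Part 2.** Fix $P$ and $k$, and take the largest admissible $h$. Since $(r-3)k(k+1)/2\ge k^2r/8$, we have $h\ge k^2r/25$ whenever $k^2r\ge600$.

We use the standard grouping reduction (cf. [CHKX06]). Split the vertices of an $n_0$-vertex graph into $h$ nearly equal groups. Create one vertex for each proper 3-coloring of each group, and join compatible colorings of different groups. Add isolated vertices if needed, so that $v\ge h$. The new graph has $v\le h3^{\lceil n_0/h\rceil}$ vertices. It has an $h$-clique exactly when the original graph is 3-colorable.

The weighted instance is built in time $\operatorname{poly}(n_0)\,v^{c_1}$, where $c_1$ is an absolute constant. Suppose an algorithm decides it in time $O(\ell^{\,c_0k^2r})$, where $c_0k^2r\ge1$. Then 3-colorability can be decided in time
$$\operatorname{poly}(n_0)\,3^{c_1c_0k^2r\,n_0/h}\le\operatorname{poly}(n_0)\,2^{40c_0c_1n_0}.$$
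With $c_0=s/(50c_1)$ and $C_0=\max\{600,1/c_0\}$, this contradicts ETH. ∎
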